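# Superconvergence of Transport-Map Design Criteria and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport-map methods for Bayesian experimental design approximate the square root of a joint density by a tensor train. The available error bound for the resulting expected information gain is linear in the $L^2$ error $\varepsilon$. We determine how far it can be improved for surrogates obtained by orthogonal projection in the parameter variables, for example by SVD truncation of the parameter ranks of a single train. For additive Gaussian noise, any prior and any square-integrable forward map, the error is $O(\varepsilon^2\log(1/\varepsilon))$, provided the signal variance and a sup-norm constant of the cores grow at most polynomially in $1/\varepsilon$. Under the same proviso, for scalar noise with density proportional to $\exp(-|x|^\beta)$, this is the worst-case order over all projections exactly when $\beta\le2$. For $\beta=4$ the order is $\varepsilon^{4/3}$. For any bounded noise density of finite variance on $\mathbb R^n$ and forward maps of bounded second moment, the best estimator based on a projected surrogate has worst-case error $\frac{n+2}{2}\varepsilon^2\log(1/\varepsilon)+O(\varepsilon^2)$. In contrast, the A-optimality criterion can have an error of order $\varepsilon$, even for Gaussian noise and optimal truncation.

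## 1 Introduction

Bayesian experimental design ranks experiments by the expected quality of the posteriors they produce. Two standard measures are the expected information gain (EIG, or D-optimality) and the expected posterior variance (A-optimality). In nonlinear problems both are nested integrals, and both have to be evaluated at many designs.

Koval, Herzog and Scheichl [12] handle all designs with one surrogate. Building on [7, 8], they approximate the square root of the joint density of design, data and parameter by tensor trains. They then compute each criterion under the surrogate, without further model evaluations. We call the result the *plug-in* value. Their main error estimate [12, Section 3.4] bounds the design-averaged EIG error by the Hellinger error, multiplied by bounds on two density ratios. They name a further analysis of the approximation error as an open task.

Related stability estimates are also of first order. This includes those of Duong, Helin and Rojo-Garcia [9] for perturbed likelihoods and those of Chen, Helin, Hyvönen and Suzuki [5] for the evidence entropy. The latter observe that the order cannot be improved for general densities. Second-order errors are known in two other situations. Variational estimators have a Kullback–Leibler bias [2, 10, 13, 14], but they average over the true model and so need new simulations at each design. For dimension reduction, the loss is a conditional mutual information [14]. That identity is unavailable for a truncated tensor train, which is not obtained by discarding variables.

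**Our approach.** The parameter cores of a train span a function space $V$. We split the error of the surrogate into a component orthogonal to $V$, of size $\varepsilon$, and a component within $V$, of size $\delta$. It is classical that orthogonality can double the order of convergence of a functional when a dual solution is well approximated [11]. Here we assume no regularity that would give such an approximation. Instead, we use additivity of the noise. After a Fourier transform in the data, both $\varepsilon^2$ and the leading error in the EIG are integrals of one function with values in $[0,1]$, against weights that depend on the noise alone.

**Contributions.** (i) For Gaussian noise, we bound the error of the plug-in EIG by $\varepsilon^2+\delta$, up to logarithmic factors (Theorem 3.5). (ii) For bounded noise densities of finite variance, we find the optimal error of any estimator based on a projected surrogate, including its leading constant (Theorem 5.1). The optimal estimator also applies to deep transports whose last layer is a projection. (iii) For mildly regular scalar noise, we determine the worst-case order of the plug-in error (Theorem 5.2). The Gaussian is the threshold case among exponential power laws (Corollary 5.3). (iv) We show that A-optimality admits no such improvement (Theorem 6.1).

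**Limitations and outlook.** (i) The gain concerns projection in the parameters. Other errors, including the in-space error of cross interpolation, enter our bound linearly. (ii) The plug-in bound is for a single layer and can fail after a data-dependent change of variables. (iii) The lower bounds of Section 5 range over all subspaces. We do not know whether the exponent $4/3$ occurs for SVD-optimal ones. (iv) We do not include the quadrature error made when integrating against the surrogate.

**Outline.** Section 2 fixes the setting, Section 3 proves the error estimates, and Section 4 applies them to tensor train constructions. Section 5 contains the lower bounds and Section 6 the examples.

## 2 Background

We introduce the criteria in Section 2.1 and the surrogates in Section 2.2.

### 2.1 Design criteria for additive noise

Let
$$d=F(e,m)+\eta\in\mathbb R^n,\qquad m\sim\mu,$$
where $\eta$ is independent of $m$ and has a density $\varphi$, which may depend on the design $e$. Throughout, **$\varphi$ is bounded with finite second moments, and $F(e,\cdot)\in L^2(\mu)$.** We fix $e$ and suppress it, except in averages $\mathbb E_e$ over a design density $\pi_e$.

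Rescaling $d$ changes neither the criteria nor the $L^2$ distances between square-root densities. We therefore assume $\|\varphi\|_\infty=1$. Put
$$\psi=\sqrt\varphi,\qquad \chi=\psi\log\varphi,\qquad a(d,m)=\psi(d-F(m)).$$
Then $\chi\in L^2$, as one sees by separating the cases $\varphi(x)\gtrless(2+|x|)^{-4n}$. The same splitting shows that $f\log f$ is integrable whenever $0\le f\le1$ has finite mass and second moments on $\mathbb R^n$.

Densities, norms and inner products in $(d,m)$ refer to the product of Lebesgue measure and $\mu$. For $f\ge0$, write
$$\bar f(d)=\int f\,\mathrm d\mu,\qquad J(f)=\iint f\log(f/\bar f)\ \ge0 .$$
The evidence is $p=\overline{a^2}\le1$. With $H$ denoting differential entropy, the EIG is
$$\Psi_D=J(a^2)=H(p)-H(\varphi).$$
Since Gaussians maximize entropy and $H(\varphi)\ge0$,
$$0\le\Psi_D\le G:=\tfrac n2+\tfrac12\log\det(2\pi\operatorname{Cov}d).$$
For Gaussian noise with covariance $\Gamma$, we have $G=\frac n2+\frac12\log\det(I+\Gamma^{-1}\operatorname{Cov}F)$.

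The A-optimality criterion is $\Psi_A=-\mathcal A(a)$, where
$$\mathcal A(g)=\|g\|^{-2}\min_f\iint|m-f(d)|^2g^2 .$$

### 2.2 Tensor train surrogates

In the ordering $(e,d,m)$ of [12], a train has the form $\sum_{j\le r}u_j(e,d)v_j(m)$, where the $v_j$ are formed from the parameter cores. We divide it by the square roots of the design and prior densities, assuming that it vanishes where they do. This gives an approximation $g$ of $a$ whose slices $g(e,d,\cdot)$ lie in a fixed $r$-dimensional space $V\subset L^2(\mu)$.

Let $P$ be the orthogonal projection onto $V$, acting on the variable $m$. At each design, set
$$b=Pa,\qquad z=a-b,\qquad \varepsilon=\|z\|,\qquad\delta=\|g-b\|,\qquad \ell=\log(1/\varepsilon).$$
Thus $\|a-g\|^2=\varepsilon^2+\delta^2$. The Hellinger error in [12] is controlled through the design average of this quantity.

We call $b$ the *projected surrogate*. Its plug-in criteria are
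$$\widehat\Psi_D=J(b^2/\|b\|^2),\qquad\widehat\Psi_A=-\mathcal A(b).$$

Let $\kappa\in[1,\infty)$ be an almost sure upper bound for $\sum_jv_j(m)^2$, where $(v_j)$ is now an orthonormal basis of $V$. By Cauchy–Schwarz,
$$g^2\le\kappa\,\overline{g^2}\tag{1}$$
for every $V$-valued $g$. Only $\log\kappa$ will enter the estimates.

The construction in [12] also adds a defensive term, namely $\tau\ge0$ times a product reference density. Given $e$, the surrogate density is then
$$f_g=\frac{g^2+\tau_e\rho}{\|g\|^2+\tau_e},\qquad \mathbb E_e\tau_e\le\tau,$$
where $\rho$ is a product probability density in $(d,m)$. If $\tau>0$, we also require $\rho\le\kappa\bar\rho$. This is automatic when the reference for $m$ is the prior. We set $J(f_g)=0$ if the denominator vanishes.

## 3 Error estimates for projected surrogates

We collect three lemmas in Section 3.1 and derive the estimates in Section 3.2.

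### 3.1 Orthogonality and entropy

Let hats on $\psi$ and $\chi$ denote unitary Fourier transforms, and define
$$f_0=|\widehat\psi|^2,\qquad f_1=\operatorname{Re}\big(\widehat\chi\,\overline{\widehat\psi}\big),$$
$$W(\varepsilon)=\sup\Big\{\Big|\int f_1\theta\Big|:\ 0\le\theta\le1,\ \int f_0\theta\le\varepsilon^2\Big\}.$$
These depend only on the noise. The leading error term will be $T:=\langle z,a\log a^2\rangle$.

**Lemma 3.1.** *Let $\theta_V(\omega)=\|(I-P)\exp(-i\omega\cdot F)\|^2_{L^2(\mu)}\in[0,1]$. Then*
$$\varepsilon^2=\int f_0\theta_V,\qquad T=\int f_1\theta_V .$$
*In particular $|T|\le W(\varepsilon)$. Moreover, $W(\varepsilon)=o(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* The Fourier transform in $d$ commutes with $P$. It maps $z$ to $\widehat\psi\,(I-P)\exp(-i\omega\cdot F)$, and it maps $a\log a^2=\chi(d-F)$ to $\widehat\chi\exp(-i\omega\cdot F)$. Both identities follow from Plancherel's theorem, because $I-P$ is an orthogonal projection.

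Let $D_L=\{|\widehat\chi|>L|\widehat\psi|>0\}$. Outside $D_L$ we have $|f_1|\le Lf_0$. Applying Cauchy–Schwarz on $D_L$ gives
$$W(\varepsilon)\le L\varepsilon^2+\varepsilon\|\widehat\chi\,1_{D_L}\|.$$
The last norm tends to zero as $L\to\infty$. ∎

Put $q=\overline{b^2}$ and $s=\overline{z^2}$. Pythagoras' theorem at each $d$ gives
$$p=q+s,\qquad\int s=\varepsilon^2 .\tag{2}$$

**Lemma 3.2.** *Let $0<\varepsilon<1$ and $B=G+(n+2)\ell$. Any nonnegative $q,s$ satisfying (2) obey*
$$-\varepsilon^2B\le\int s\log s\le\int(p\log p-q\log q)\le\varepsilon^2 .$$

*Proof.* Since $s\le p$, the probability density $s/\varepsilon^2$ has covariance at most $\varepsilon^{-2}\operatorname{Cov}d$. Its entropy is therefore at most $G+n\ell$. The first inequality follows from $\int s\log s=-\varepsilon^2(2\ell+H(s/\varepsilon^2))$.

For the others, write $p\log p-q\log q=q\log(p/q)+s\log p$. The first summand lies in $[0,s]$, and the second lies in $[s\log s,0]$. ∎

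The next lemma is a continuity bound of Alicki–Fannes type [1].

**Lemma 3.3.** *Let $f,f'$ be probability densities with $f\le\kappa\bar f$ and $f'\le\kappa\bar f'$. If $\frac12\|f-f'\|_1\le\Delta\le\frac12$, then*
$$|J(f)-J(f')|\le\Delta\big(1+\log(\kappa/\Delta^2)\big).$$

*Proof.* Write $f=c+w$ and $f'=c+w'$ with $c=\min(f,f')$. Both $w$ and $w'$ have mass $x\le\Delta$. The log-sum inequality and $w\le\kappa\bar f$ give
$$J(f)\le J(c)+J(w)\le J(c)+\int\bar w\log\frac{\kappa\bar f}{\bar w}\le J(c)+x\log\frac\kappa x .$$
Using $f'\ge c$, $f'\ge w'$ and $J(w')\ge0$, we also get
$$J(f')\ge J(c)+\int\bar c\log\frac{\bar c}{\bar f'}+\int\bar w'\log\frac{\bar w'}{\bar f'}\ge J(c)+(1-x)\log(1-x)+x\log x .$$
Hence $J(f)-J(f')\le x(1+\log(\kappa/x^2))$. This bound increases on $[0,\frac12]$, and the roles of $f$ and $f'$ can be exchanged. ∎

### 3.2 Error estimates for the expected information gain

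**Proposition 3.4.** *For $0<\varepsilon<1$,*
$$-\varepsilon^2(2B+7)\le\widehat\Psi_D-\Psi_D+2T\le2\varepsilon^2(\log\kappa+1).$$

*Proof.* Let $u(x)=x^2\log x^2$. Then
$$J(b^2)-J(a^2)=\iint\big(u(b)-u(a)\big)+\int(p\log p-q\log q).$$
All terms are integrable. For $u(b)$, use $|b^2\log(b^2/q)|\le b^2\log\kappa+q$ and the integrability of $q\log q$.

The derivative $u'(x)=2x\log x^2+2x$ is locally absolutely continuous, with $u''(x)=2\log x^2+6$. Taylor's formula gives
$$u(b)-u(a)=-z\,u'(a)+R,\qquad R=z^2\int_0^1(1-y)\,u''(a-yz)\,\mathrm dy .$$
Since $\langle z,a\rangle=\varepsilon^2$, the linear term integrates to $-2T-2\varepsilon^2$.

Let $M=\max(1,\operatorname{ess\,sup}b^2)$. By (1) and $q\le1$, we have $M\le\kappa$. As $a-yz$ lies between $a$ and $b$,
$$R\le z^2(\log M+3).$$
For a lower bound, use $\int_{-1}^1\log|x|\,\mathrm dx=-2$. Where $z\ne0$,
$$R=z^2\Big(\log z^2+3+4\int_0^1(1-y)\log|a/z-y|\,\mathrm dy\Big)\ge z^2(\log z^2-5).$$
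Jensen's inequality in $m$ gives $\iint z^2\log z^2\ge\int s\log s$. Combining these bounds with Lemma 3.2 yields
$$-\varepsilon^2(2B+7)\le J(b^2)-\Psi_D+2T\le\varepsilon^2(\log M+2).\tag{3}$$
Finally, $J(b^2)=(1-\varepsilon^2)\widehat\Psi_D$ and $0\le\widehat\Psi_D\le\log\kappa$. ∎

For Gaussian noise, $T$ is itself of second order, up to a logarithm. This gives the main result of the section.

**Theorem 3.5.** *Let the noise be Gaussian.*

*(a) At every design with $0<\varepsilon<1$,*
$$-\varepsilon^2\big(2G+(2n+12)\ell+7\big)\le\widehat\Psi_D-\Psi_D\le2\varepsilon^2(\log\kappa+n+1).$$

*(b) Let $g$ be any $V$-valued surrogate. Suppose that $G\le G_*$ at all designs and that $\zeta:=\mathbb E_e[\varepsilon^2+\delta]+\tau\le1$. Then, with an absolute constant $C$,*
$$\mathbb E_e\big|J(f_g)-\Psi_D\big|\le C\zeta\big(G_*+\log\kappa+n\log(3/\zeta)\big).$$

*Proof.* (a) After a volume-preserving linear change of the data, $\varphi(x)=\exp(-\pi|x|^2)$. Then $\chi=x\cdot\nabla\psi$ and $\widehat\psi\propto\exp(-|\omega|^2/2\pi)$, so
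$$f_1=(Y-n)f_0,\qquad Y=|\omega|^2/\pi,\qquad\int\exp(Y/2)f_0=2^{n/2}.\tag{4}$$
Apply Jensen's inequality under the probability density $f_0\theta_V/\varepsilon^2$. It gives
$$\int Yf_0\theta_V\le2\varepsilon^2\log(2^{n/2}/\varepsilon^2).$$
Thus $-n\varepsilon^2\le T\le4\ell\varepsilon^2$, and (a) follows from Proposition 3.4.

(b) Fix a design and put $x=\min(1,\varepsilon^2+\delta+\tau_e)$. Suppose first that $x\le1/12$. Since $\|g^2-b^2\|_1\le\delta(2+\delta)$,
$$\tfrac12\big\|f_g-b^2/\|b\|^2\big\|_1\le\frac{3\delta+\tau_e}{1-\varepsilon^2}\le6x .$$
Part (a) and Lemma 3.3 then bound the error by $Cx(G_*+\log\kappa+n\log(3/x))$.

If $x>1/12$, the same bound holds because $\Psi_D\in[0,G_*]$ and $J(f_g)\in[0,\log\kappa]$. The bound is concave and increasing in $x\in[0,1]$, so Jensen's inequality completes the proof. ∎

**Remark 3.6 (On the assumptions).** Unlike the estimate in [12], Theorem 3.5 needs no bound on the ratio of the true posterior to its approximation. Its constant $\kappa$ is controlled by the basis. For a uniform prior on an $N$-dimensional box and cores of polynomial degree below $k$, the Legendre bound $\sum_{j<k}(2j+1)=k^2$ allows $\kappa=k^{2N}$. Part (a) also holds at the selected design, and $\varepsilon^2=1-\|b\|^2$ can be computed there from the cores of $b$.

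## 4 Construction of projected surrogates using tensor trains

We now identify $\varepsilon$, $\delta$ and $\kappa$ for the TT-SVD [3, 15]. A cut of the train is called a *parameter cut* if only parameter variables lie to its right.

**Lemma 4.1.** *Let $\mu$ be a product of $N\ge1$ measures, and apply the TT-SVD to $a$ from the last variable to the first. Then $\mathbb E_e\varepsilon^2$ is the sum of the squared singular values discarded at parameter cuts, and $\mathbb E_e\delta^2$ is the corresponding sum for the other cuts. If $\sigma_k>0$ is the smallest value retained at the cut before $m_k$, then*
$$\sum_jv_j(m)^2\le\prod_{k=1}^N\sigma_k^{-2}.$$

*Proof.* The retained right singular spaces satisfy $V_k\subset L^2(\mu_k)\otimes V_{k+1}$, with $V_{N+1}=\mathbb R$. The successive projections are therefore nested. After the parameter cuts, the algorithm has produced $b$ with $V=V_1$. Both error identities follow from Pythagoras' theorem.

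Write the retained orthonormal singular functions as $v^{(k)}=C_k(m_k)v^{(k+1)}$, where $C_k$ is the core. The $m_k$-marginal of $a^2$ equals $1$, and projecting in $m_{k+1},\dots,m_N$ cannot increase it. Expressing the projected marginal through the SVD at this cut gives $\sigma_k^2\|C_k(m_k)\|_F^2\le1$. Hence $|v^{(k)}|^2\le\sigma_k^{-2}|v^{(k+1)}|^2$. ∎

**Remark 4.2 (On tolerances and ranks).** For Gaussian noise, an EIG accuracy $\zeta$ thus requires only the tolerance $\sqrt\zeta$ at parameter cuts, up to the logarithmic factors in Theorem 3.5. Suppose the truncation error there decays like $r^{-\alpha}$ and $\log\kappa=O(\log r)$. Then the sufficient rank falls from $\zeta^{-1/\alpha}$ to $\zeta^{-1/(2\alpha)}$, up to logarithms.

With few data and a scalar design, this gain extends to the whole train. Suppose the noise is Gaussian and design-independent, and $|F|\le R$ after whitening. The squared Hermite coefficients of $a(\cdot,m)$, grouped by total degree, form a Poisson law with mean $|F|^2/4$. Truncating $b$ at degree $k$ in $d$ therefore gives $\delta^2\le2^{-k}\exp(R^2/4)$. So $k=O(R^2+\log(1/\zeta))$ suffices, and all remaining ranks are at most $(k+1)^nr$.

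**Remark 4.3 (On inexact projections).** If a train $\tilde a$ is rounded at its parameter cuts, then $g=P\tilde a$ and $\delta\le\|\tilde a-a\|$.

A $V$-valued surrogate $g_0$ can also be corrected at a given design using $L$ forward solves. Let $K(m,m')=\sum_jv_j(m)v_j(m')$. Draw $m^1,\dots,m^L$ independently from $r^{-1}K(m,m)\mu(\mathrm dm)$, the sampling measure of [6], and set
$$g=g_0+\frac rL\sum_{i=1}^L\frac{K(\cdot,m^i)}{K(m^i,m^i)}\,(a-g_0)(d,m^i).$$
Then $\mathbb Eg=b$, and the second moment of each summand gives $\mathbb E\delta^2\le(r/L)\|a-g_0\|^2$.

## 5 Lower bounds

Section 5.1 treats arbitrary estimators. Sections 5.2 and 5.3 determine when the plug-in value attains the optimal order.

### 5.1 The best use of a projected surrogate

In this subsection we allow $b(d,\cdot)=P_d\,a(d,\cdot)$ for any measurable family of orthogonal projections $P_d$. This covers a deep transport [7, 12] whose last layer is a projected surrogate. Indeed, the earlier layers are triangular, so at fixed $(e,d)$ their pullback acts on square-root densities as a multiple of a unitary map in $m$.

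Following the maximum entropy formulation of the EIG [16], we use only the surrogate evidence. Define
$$\widetilde\Psi_D=-\int q\log q-H(\varphi)+\tfrac{n+2}2\,\varepsilon^2\ell,\qquad\varepsilon^2=1-\|b\|^2 .$$

**Theorem 5.1.** *(a) For every such family with $0<\varepsilon<1$,*
$$|\widetilde\Psi_D-\Psi_D|\le\tfrac{n+2}2\,\varepsilon^2\ell+(G+1)\varepsilon^2 .$$

*(b) Fix $\varphi$ and $S>0$. For every $0<\varepsilon\le\frac12$, there are two problems with $\mathbb E_\mu|F|^2\le S$, projection error $\varepsilon$ and $\kappa\le2$ that share the same $\mu$, $V$ and $b$. On one of them, any estimator depending only on $(\mu,\varphi,V,b)$ has error at least*
$$\tfrac{n+2}2\,\varepsilon^2\ell-C(\varphi,S)\,\varepsilon^2 .$$

*Proof.* (a) Relation (2) still holds. By Lemma 3.2, $H(p)+\int q\log q$ lies in $[-\varepsilon^2,\varepsilon^2(G+(n+2)\ell)]$, which gives the claim.

(b) Let $m=(m_0,m')$ be uniform on $[0,1]\times[0,1]^n$. Put $D=\{m_0<\varepsilon^2\}$ and $V=\operatorname{span}\{1_{D^c}\}$. With $c=\min(1,\sqrt{S/n})$ and $\lambda=\varepsilon/c$, consider the forward maps
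$$F=0\qquad\text{and}\qquad F=1_D\,m'/\lambda .$$
Both give $b=\psi(d)1_{D^c}$, and one may take $\kappa=(1-\varepsilon^2)^{-1}$. The first has zero EIG.

For the second, the density $w$ of $d$ given $D$ satisfies $w\le\lambda^n$. Hence $p\le\varphi+\lambda^{n+2}$. The EIG is the prior average of the divergence of the likelihood from $p$. Keeping only the contribution of $D$, we obtain
$$\varepsilon^{-2}\Psi_D\ge-H(\varphi)-\int w\log p\ge(n+2)\log\frac1\lambda-H(\varphi)-\int w\log\Big(1+\frac{\varphi}{\lambda^{n+2}}\Big).$$
Now use
$$1+\varphi/\lambda^{n+2}\le(1+|\lambda x|^{-2})(1+|x|^2\varphi/\lambda^n).$$
Together with $w\le\lambda^n$, this bounds the last integral by
$$\log2+\int_{|y|\le1}\log(1+|y|^{-2})\,\mathrm dy+\int|x|^2\varphi .$$
The two EIG values thus differ by at least $\varepsilon^2((n+2)\ell-C)$. Any common estimate misses one of them by half this amount. ∎

### 5.2 The worst-case error of the plug-in value

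Fix the noise. Let $\mathcal E_A(\varepsilon)$ be the supremum of $|\widehat\Psi_D-\Psi_D|$ over all $(\mu,F,V)$ with projection error at most $\varepsilon$ and
$$G+\log\kappa\le A\log(1/\varepsilon).$$

**Theorem 5.2.** *Let $n=1$. Assume that $x\psi,x\chi\in L^2$ and that $\psi$ lies in a Sobolev space $H^\alpha$ with $\alpha>0$. For every sufficiently large fixed $A$, as $\varepsilon\to0$,*
$$\mathcal E_A(\varepsilon)=2W(\varepsilon)+O(\varepsilon^2\ell)\qquad\text{and}\qquad\mathcal E_A(\varepsilon)\asymp W(\varepsilon)+\varepsilon^2\ell .$$

*Proof.* Lemma 3.1 and Proposition 3.4 give the upper bounds, and Theorem 5.1(b) gives $\mathcal E_A\gtrsim\varepsilon^2\ell$. It remains to find an admissible problem with $|T|\ge W(\varepsilon)-O(\varepsilon^3)$.

Multiply a near-maximizer in the definition of $W$ by $1-\varepsilon^2$. This gives a function $0\le\theta\le1$ with
$$\int f_0\theta\le\varepsilon^2-\varepsilon^4,\qquad\Big|\int f_1\theta\Big|\ge W(\varepsilon)-O(\varepsilon^3).$$
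Since $f_0$ and $f_1$ are even, we may take $\theta$ even. We will approximately realize it as $\theta_V$.

Put $h=\varepsilon^9$, $K=\lceil\varepsilon^{-5/\alpha}/h\rceil$ and $I_k=h[k-\frac12,k+\frac12)$. Let $\theta^*$ equal $\theta$ on the intervals with $|k|\le K$ and $1$ elsewhere. The Sobolev assumption and Cauchy–Schwarz give
$$\int|f_i|\,|\theta^*-\theta|\le C(Kh)^{-\alpha}=O(\varepsilon^5),\qquad i=0,1.$$
Let $\theta_k$ be the mean of $\theta^*$ on $I_k$.

Take $m$ uniform on $[0,1]\times[-1,1]$, and set $F(m)=2\pi m_1/h$ and $\xi=\operatorname{sign}m_2$. The functions
$$\exp(2\pi ikm_1)\big(\sqrt{1-\theta_k}+\xi\sqrt{\theta_k}\big),\qquad|k|\le K,$$
are orthonormal, and their span is closed under conjugation. Let $V$ consist of the real functions in this span. We may take $\kappa=2(2K+1)$, so $G+\log\kappa=O(\ell)$.

Computing Fourier coefficients in $m_1$ gives
$$\theta_V(\omega)=\sum_{k\in\mathbb Z}\theta_k\,\Sigma(\omega/h-k),\qquad\Sigma(y)=\frac{\sin^2\pi y}{(\pi y)^2},\qquad\int\Sigma=1 .$$

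Let $f\in\{f_0,f_1\}$. Since $\widehat\psi,\widehat\chi\in H^1$, both $f$ and $f'$ are integrable. Therefore
$$
\begin{aligned}
\Big|\int f(\theta_V-\theta^*)\Big|&\le\int\Sigma(y)\sum_k\int_{I_k}|f(hk+hy)-f(\omega)|\,\mathrm d\omega\,\mathrm dy\\
&\le h\|f'\|_1+\int\Sigma(y)\min\big(h|y|\,\|f'\|_1,\,2\|f\|_1\big)\,\mathrm dy=O(\sqrt h).
\end{aligned}
$$
The second line follows by inserting $f(\omega+hy)$. Thus $\int f_i(\theta_V-\theta)=o(\varepsilon^4)$ for $i=0,1$. By Lemma 3.1, the projection error is at most $\varepsilon$ for small $\varepsilon$, and $T$ has the required size. ∎

### 5.3 Gaussian noise as a threshold

**Corollary 5.3.** *Let the noise be scalar with density proportional to $\exp(-|x|^\beta)$, and let $A$ be sufficiently large.*

*(a) If $0<\beta\le2$, then $\mathcal E_A(\varepsilon)\asymp\varepsilon^2\log(1/\varepsilon)$.*

*(b) If $\beta>2$, then $\varepsilon^\gamma\lesssim\mathcal E_A(\varepsilon)\lesssim\varepsilon^{4/3}$ for some $\gamma=\gamma(\beta)<2$.*

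*(c) If $\beta=4$, then $\mathcal E_A(\varepsilon)\asymp\varepsilon^{4/3}$.*

*Proof.* After rescaling, $\psi=\exp(-c|x|^\beta)$. Since $\psi'\in L^1$, we have $\psi\in H^\alpha$ for $\alpha<\frac12$, and Theorem 5.2 applies. Let $y=\widehat\psi$, which is real, even and smooth, and put $k=\omega y'$. From $\chi=(2/\beta)x\psi'$ we obtain
$$f_0=y^2,\qquad f_1=-\tfrac2\beta(y^2+yk).$$

*The case $\beta\le2$.* For $\beta=2$, the Jensen argument following (4) gives $W=O(\varepsilon^2\ell)$. For $\beta<2$, we use the following standard fact [4]. The rotation-invariant $\beta$-stable density $p_j$ on $\mathbb R^j$ is positive and continuous, and $|\omega|^{j+\beta}p_j(\omega)$ has a finite positive limit at infinity. Up to scaling, $y=p_1$, and the radial Fourier formula gives $p_1'(\omega)=-2\pi\omega\,p_3(\omega)$. Hence $k/y$ is bounded and $W=O(\varepsilon^2)$.

*The lower bound for $\beta>2$.* If $y\ge0$, then $\psi$ would be the characteristic function of a density. But $1-\psi(x)=o(x^2)$ would force that density to have second moment zero. So the real-analytic function $y$ changes sign at some $\omega_0>0$, where it has a zero of finite odd order $j$. For $\theta=1_{(\omega_0,\omega_0+h)}$ and $h\to0$,
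$$\int f_0\theta\asymp h^{2j+1},\qquad\Big|\int f_1\theta\Big|\asymp h^{2j}.$$
Thus $W(\varepsilon)\gtrsim\varepsilon^{4j/(2j+1)}$.

For $\beta=4$, transforming $\psi'=-4cx^3\psi$ gives $4cy'''=\omega y$. A zero of order at least three would force $y\equiv0$, so $j=1$.

*The upper bound for $\beta>2$.* Both $k$ and $\omega k'$ lie in $L^2$, since they are Fourier transforms of polynomials in $|x|^\beta$ times $\psi$. For $\lambda>0$, let $D=\{|y|<\lambda|k|\}$ and
$$U=\omega k\,\max\big(-|k|,\min(|k|,y/\lambda)\big).$$
This function is locally Lipschitz. Differentiating on and off $D$ shows that, almost everywhere,
$$|U'-\lambda^{-1}k^21_D|\le k^2+2|\omega kk'| .$$
We have $U(0)=0$, and $|U(R)|\le Rk(R)^2\to0$ along some sequence $R\to\infty$. Integration and symmetry give $\int_Dk^2\le C\lambda$. For every admissible $\theta$, it follows that
$$\int|yk|\theta\le\lambda^{-1}\int y^2\theta+\lambda\int_Dk^2\le\varepsilon^2/\lambda+C\lambda^2 .$$
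Taking $\lambda=\varepsilon^{2/3}$ gives $W=O(\varepsilon^{4/3})$. ∎

## 6 Examples

All examples have Gaussian noise. Section 6.1 tests the logarithm and the hypotheses in Theorem 3.5, and Section 6.2 treats A-optimality.

### 6.1 A linear model

Let $d=m+\eta$, with independent standard normal $m$ and $\eta$.

**Optimal truncation.** By Mehler's formula, $a$ has squared singular values $(1-\lambda)\lambda^j$ for some $\lambda\in(0,1)$. Its left singular functions $h_j$ are Hermite functions with a fixed dilation. They are uniformly bounded and satisfy $\|h_j'\|^2\asymp j+1$.

Truncation at rank $r$ gives $\varepsilon^2=\lambda^r$, and $\log\kappa=O(r)$ by Lemma 4.1. In the normalization of (4),
$$T=\pi^{-1}\|\partial_dz\|^2-\varepsilon^2\ge(cr-1)\varepsilon^2 .$$
Each $b(\cdot,m)$ is the projection of a unit vector onto the span of $h_0,\dots,h_{r-1}$, so $b^2\le Cr$. Inequality (3), with $M\le Cr$, now gives $\Psi_D-\widehat\Psi_D\gtrsim r\varepsilon^2$ for large $r$. Together with Theorem 3.5,
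$$\Psi_D-\widehat\Psi_D\asymp\varepsilon^2\log(1/\varepsilon).$$
The logarithm is therefore needed even for this fixed analytic problem.

**Truncation at the design cut.** Replace $m$ by $(1+te)m$ in the forward map, with $e$ uniform on $[-1,1]$. The best approximation with rank one at the design cut has error $O(|t|)$, and its plug-in EIG is constant in $e$. The true value is $\frac12\log(1+(1+te)^2)$, so the mean error is at least $c|t|$. This cut does not superconverge.

**A data-dependent change of variables.** In the original model, the posterior is $\mathcal N(d/2,\frac12)$. Let $P_d$ project onto the square root of the density of $\mathcal N((\frac12+t)d,\frac12)$. This is a rank-one projection after an affine triangular map. Gaussian integration gives $\|b\|^2=(1+2t^2)^{-1/2}$, so $\varepsilon\sim|t|$, and
$$\widehat\Psi_D=\tfrac12\log2-\tfrac14+\frac{(\frac12+t)^2}{1+2t^2}=\Psi_D+t+O(t^2).$$
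The plug-in error is of first order, although Theorem 5.1(a) still applies to $\widetilde\Psi_D$.

### 6.2 A nonlinear model separating A- and D-optimality

Let $m$ be uniform on $[-1,1]$, and write $\xi=\operatorname{sign}m$ and $w=m-\xi/2$. Consider
$$d=\xi+tw+\eta,\qquad\eta\sim\mathcal N(0,1),\qquad t\to0 .$$

**Theorem 6.1.** *(a) The best rank-two approximation has $\varepsilon\asymp|t|$ and*
$$|\widehat\Psi_A-\Psi_A|\asymp\varepsilon,\qquad|\widehat\Psi_D-\Psi_D|=O(\varepsilon^2\ell).$$

*(b) For $V=\operatorname{span}\{1,\xi\}$, the problems with parameters $t$ and $-t$ have the same projected surrogate, with $\varepsilon\asymp|t|$. Their values of $\Psi_A$ differ by at least $c\varepsilon$. Hence no estimator of $\Psi_A$ based on the projected surrogate has worst-case error $o(\varepsilon)$.*

*Proof.* We keep the unit noise variance and write $\psi_\pm=\psi(\cdot\mp1)$. In $L^2$,
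$$a_t=a_0+t\dot a+O(t^2),\qquad a_0=\psi_\xi,\qquad\dot a=-w\psi_\xi' .$$
At $t=0$, the posterior mean is $f_*=\frac12\tanh d$. Put $L=(m-f_*)^2$.

*Step 1: differentiating the criterion.* Suppose $g_t=a_0+ty+O(t^2)$ with $y\perp a_0$. We claim that
$$\mathcal A(g_t)=\mathcal A(a_0)+2t\langle La_0,y\rangle+O(t^2).\tag{5}$$
It suffices to minimize over $|f|\le1$. With $x=\|(f-f_*)a_0\|$, we have, uniformly in such $f$,
$$\iint(m-f)^2g_t^2=\mathcal A(a_0)+x^2+2t\langle La_0,y\rangle+O(|t|x+t^2).$$
Minimizing and using $\|g_t\|^2=1+O(t^2)$ proves (5).

*Step 2: the optimal truncation.* The function $a_0$ has rank two. Let $P_0$ project onto its right space $\operatorname{span}\{1,\xi\}$, and let $Q_0$ project onto its left space $\operatorname{span}\{\psi_+,\psi_-\}$. Because of the singular value gap, the leading rank-two projections $P_t,Q_t$ of $a_t$ differ from these by $O(t)$. Thus $Q_t^\perp P_t^\perp a_0=O(t^2)$. Since $P_0\dot a=0$, the residual is
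$$z_t=Q_t^\perp P_t^\perp a_t=tQ_0^\perp\dot a+O(t^2).$$
Applying (5) to $a_t$ and to $a_t-z_t$ gives
$$\widehat\Psi_A-\Psi_A=2t\langle La_0,Q_0^\perp\dot a\rangle+O(t^2).$$

*Step 3: the coefficient is nonzero.* The variable $w$ is uniform on $[-\frac12,\frac12]$ and independent of $\xi$, so $\mathbb E_w[wL]=(\xi-\tanh d)/12$. Using the reflection $d\mapsto-d$ and $\psi_+'=-\frac12(d-1)\psi_+$, we get
$$\langle La_0,Q_0^\perp\dot a\rangle=-\gamma/24,\qquad\gamma=\big\langle\psi_+\tanh d,\ Q_0^\perp(d\,\psi_+)\big\rangle .$$
Let $X\sim\mathcal N(1,1)$, $U=\tanh X$ and $Y=\exp(-X)$. As $\psi_-/\psi_+=\exp(-d)$,
$$\gamma=\operatorname{Cov}(U,X)-\frac{\operatorname{Cov}(U,Y)\operatorname{Cov}(X,Y)}{\operatorname{Var}Y}.$$
Put $u=\exp(-\frac12)$ and $\nu=u\,\mathbb E\operatorname{sech}Z$, where $Z$ is standard normal. Changing measure from $X$ to $Z$ gives
$$\mathbb EY=u,\qquad\mathbb EY^2=1,\qquad\mathbb E[UY]=0,\qquad\mathbb E[1-U]=\mathbb E[1-U^2]=\nu .$$
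Gaussian integration by parts gives $\operatorname{Cov}(U,X)=\nu$ and $\operatorname{Cov}(X,Y)=-u$. Therefore
$$\gamma=\frac{\nu-u^2}{1-u^2}.$$
By Jensen's inequality, $\mathbb E\operatorname{sech}Z>1/\mathbb E\cosh Z=u$, so $\gamma>0$. In particular $Q_0^\perp\dot a\ne0$. This proves $\varepsilon\asymp|t|$ and the claim for $\Psi_A$. The claim for $\Psi_D$ follows from Theorem 3.5, because $G$ stays bounded and so does $\kappa$, by Lemma 4.1.

*Step 4: indistinguishable problems.* The function $P_0a_t=\mathbb E_w\psi(d-\xi-tw)$ is even in $t$, and its residual is $t\dot a+O(t^2)$. The computation in Step 3, without $Q_0^\perp$, gives $\langle La_0,\dot a\rangle=-\nu/24$. By (5), the two values of $\Psi_A$ differ by $\nu|t|/6+O(t^2)$, which proves (b). ∎
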